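# Exact Gaussian Rank Reduction in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a positive semidefinite matrix satisfying $m\ge1$ linear equations. The Barvinok–Pataki theorem replaces $X$ by an exact solution of rank about $\sqrt{2m}$ but controls nothing else. A Gaussian sketch of $X$ approximately preserves many quantities but does not solve the equations. We prove that the two guarantees hold together and that their ranks add. For each positive integer $\kappa$, there is a random exact solution of rank less than $\kappa+2\sqrt m$ whose linear functionals obey the Chernoff bounds of a sketch with $\kappa$ columns. For $k\ge\sqrt{2m}$, there is one of rank less than $2k$ whose error is dominated, under every convex function, by twice the error of a sketch with $k$ columns. For one prescribed convex function and $1\le s\le\sqrt m$, the rank can be brought within $3s$ of the Barvinok–Pataki bound, the comparison then being with a symmetrized $s$-column sketch inflated by $O((\sqrt m/s)^{5/2})$. No regularity of the data is assumed. We deduce rank bounds for problems with many inequality constraints or a smooth convex objective, and a lower bound on the size of the set of low-rank solutions.

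**Key words.** Semidefinite programming – Low-rank matrices – Rank reduction – Randomized rounding – Convex order – Inequality constraints

## 1. Introduction

This paper concerns the low-rank feasible points of the semidefinite program

$$
\text{SDP}\qquad \min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq0,
$$

and of its variants with further inequality constraints or a convex objective. The matrices lie in the space $\mathcal S^n$ of real symmetric matrices, and $M\bullet N=\operatorname{tr}(MN)$. We assume only that $m\ge1$ and that a feasible matrix $X$ is given, and we seek a feasible $\tilde X$ of low rank that resembles $X$. To preserve the objective value too, one counts $C\bullet\tilde X=C\bullet X$ as another equation.

Existing ways of lowering the rank fall into three groups. The first moves $X$ within a face of the feasible set until it reaches an extreme point. With $r_m:=\max\{r\text{ integer}:r(r+1)/2\le m\}$, this gives the following result.

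**Theorem 1.1** (Barvinok [3], Pataki [17]). *There is a feasible $\tilde X$ with $\operatorname{rank}\tilde X\le r_m$.*

The second group uses a *Gaussian sketch*

$$
W_k:=\tfrac1k X^{1/2}GG^TX^{1/2},
$$

where $G\in\mathbb R^{n\times k}$ has independent standard normal entries. It includes the Johnson–Lindenstrauss lemma [10] and the approximate rank reductions of [4, 15, 18]. Writing $\bar B:=X^{1/2}BX^{1/2}$, one obtains concentration from a classical identity.

**Theorem 1.2.** *If $2\bar B\prec kI$, then $\mathbb E\,e^{B\bullet W_k}=\det(I-2\bar B/k)^{-k/2}$.*

A sketch preserves $N$ positive semidefinite forms within a factor $1\pm\epsilon$ at rank $O(\epsilon^{-2}\log N)$, but in general it is infeasible. The third group obtains feasibility and concentration together, for a compact feasible set, by averaging $t$ random extreme points with mean $X$. Its rank bound is the *product* $t\,r_m$.

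Theorem 1.1 underlies the factorization method of Burer and Monteiro [6]. They showed that, for rank at least $r_{m+1}$, every local minimum is optimal or lies in a face on which the objective is constant. Non-optimal minima do occur [16]. Under compactness and regularity assumptions they are absent for generic costs [5], and the method has smoothed polynomial-time guarantees [7]. In this theory every constraint is charged in full. Burer and Monteiro left the treatment of inequalities open [6, Section 6.2], and for their strongest quadratic assignment relaxation the bound that counts all inequalities saves essentially no rank. Their key Lemma 3.2 does control what rank reduction does to $X$, but only asymptotically near an extreme point.

We show that exact rank reduction can be controlled globally, about as well as a Gaussian sketch. For integrable random matrices, write $Z\le_{\rm cx}Z'$ if $\mathbb Ef(Z)\le\mathbb Ef(Z')$ for every convex $f:\mathcal S^n\to\mathbb R$. Section 2 introduces the move on which our construction rests. In Section 3 we prove that, for every integer $k\ge1$ and real $0<\kappa<k$, there is a random feasible $\tilde X$ with

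$$
\operatorname{rank}\tilde X<k+\frac m{k-\kappa},\qquad
\tilde X-X\le_{\rm cx}\frac k\kappa\,(W_k-X),\qquad
\mathbb E\,e^{B\bullet\tilde X}\le\det(I-2\bar B/\kappa)^{-\kappa/2},
$$

the last inequality holding whenever $2\bar B\prec\kappa I$. For integer $\kappa$, the best $k$ gives rank less than $\kappa+2\sqrt m$, which is optimal in the worst case up to a constant factor. To our knowledge, no earlier result combines exact feasibility with Gaussian concentration at an additive cost in rank.

Section 4 treats ranks between $r_m$ and $2\sqrt m$, for one convex function at a time. Section 5 gives the consequences. The main one is a rank bound in which an inequality constraint counts only through the Chernoff bound on the probability that a sketch violates it.

Several ideas are borrowed. Freezing an inequality when it becomes tight is due to Lovett and Meka [14]. Lemma 2.1 is a matrix analogue of the covariance lemmas of Bansal and Garg [2] and Bansal [1]. The latter paper, which unifies iterated and randomized rounding for linear programs, is the closest in spirit to ours. Gaussian motion tangent to a variety appears in Klartag's use [11] of Eldan's stochastic localization [8]. Section 4 uses the device of [6, Lemma 5.2], a concave perturbation along a face.

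## 2. Some Facts Concerning Partial Factorizations

In this section we describe one step of the reduction and two functions that do not increase on average under it. Fix an integer $k\ge1$ and a real $0<\kappa<k$, and put $\theta:=k/\kappa$. For rectangular matrices, $\langle V,H\rangle:=\operatorname{tr}(V^TH)$.

A *partial factorization* is a pair $(R,Y)$ with $R\in\mathbb R^{n\times k}$ and $0\preceq Y\preceq X$. It represents the matrix $RR^T+Y$. Suppose that $HH^T\preceq Y$ and $\langle A_iR,H\rangle=0$ for all $i$. Then both pairs $(R\pm H,\,Y-HH^T)$ preserve every $A_i\bullet(RR^T+Y)$, and the matrices they represent average to $RR^T+Y$. Starting from $(0,X)$, we use such moves to transfer mass from $Y$ to $R$. For concentration, the move must be shared among many columns.

Call a centered Gaussian matrix $H$ with $k$ columns *$\kappa$-spread* if, with $D:=\mathbb EHH^T$,

$$
\kappa\,\mathbb E\langle V,H\rangle^2\le\langle V,DV\rangle\qquad\text{for all }V.\tag{1}
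$$

Independent, identically distributed columns give equality with $k$ in place of $\kappa$. The first lemma shows that spread moves survive many linear restrictions.

**Lemma 2.1.** *Let $h\ge1$. Every subspace $\mathcal T\subseteq\mathbb R^{h\times k}$ with $\dim\mathcal T\ge\kappa h$ supports a nonzero $\kappa$-spread Gaussian matrix.*

*Proof.* For $P\in\mathcal S^h$, let $L_P$ be the operator $H\mapsto PH$. For a self-adjoint operator $\mathcal Q$ on $\mathbb R^{h\times k}$, define $\pi(\mathcal Q)\in\mathcal S^h$ by $\pi(\mathcal Q)\bullet P=\operatorname{tr}(\mathcal QL_P)$. If $H$ has covariance operator $\mathcal C$, then $D=\pi(\mathcal C)$, and (1) reads $L_{\pi(\mathcal C)}-\kappa\mathcal C\succeq0$.

Suppose this fails for every $\mathcal C\succeq0$ of trace one with range in $\mathcal T$. These operators form a compact convex set. By strict separation, some $\mathcal Q\succeq0$ satisfies

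$$
\pi(\mathcal Q)\bullet\pi(\mathcal C)<\kappa\operatorname{tr}(\mathcal Q\mathcal C)
$$

for all of them. By compactness we may take $\mathcal Q\succ0$, so that $P:=\pi(\mathcal Q)\succ0$. Operators $\mathcal C$ of rank one then give $\langle H,L_PH\rangle<\kappa\langle H,\mathcal QH\rangle$ for all nonzero $H\in\mathcal T$.

Hence the positive definite operator $L_P^{-1/2}\mathcal QL_P^{-1/2}$ has at least $\dim\mathcal T$ eigenvalues greater than $1/\kappa$, and its trace exceeds $h$. But that trace equals $\operatorname{tr}(\mathcal QL_{P^{-1}})=P\bullet P^{-1}=h$, a contradiction. □

The first function completes a partial factorization by inflated Gaussian noise and then corrects the mean. For convex $f:\mathcal S^n\to\mathbb R$, let

$$
U_f(R,Y):=\mathbb E\,f\big((R+N_Y)(R+N_Y)^T-(\theta-1)Y\big),\qquad N_Y:=\kappa^{-1/2}Y^{1/2}G.
$$

The value $+\infty$ is allowed. Note that $U_f(0,X)=\mathbb Ef(X+\theta(W_k-X))$.

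**Lemma 2.2.** *We have $U_f(R,Y)\ge f(RR^T+Y)$. If $H$ is $\kappa$-spread and $D=\mathbb EHH^T\preceq Y$, then $\mathbb E\,U_f(R+H,Y-D)\le U_f(R,Y)$.*

*Proof.* Since $\mathbb EN_YN_Y^T=\theta Y$, the argument of $f$ has mean $RR^T+Y$. Jensen's inequality gives the first claim.

The covariance operator of $N_Y$ is $L_Y/\kappa$. By (1), there is a centered Gaussian $H'$ with covariance $L_D/\kappa-\mathcal C\succeq0$, where $\mathcal C$ is the covariance of $H$. Then $\mathbb EH'H'^T=(\theta-1)D$, and $N_Y$ has the law of the independent sum $H+H'+N_{Y-D}$. Averaging the argument of $f$ over $H'$ alone gives

$$
(R+H+N_{Y-D})(R+H+N_{Y-D})^T-(\theta-1)(Y-D).
$$

Conditional Jensen now gives the second claim. □

The second function is a determinant. Call $B\in\mathcal S^n$ *admissible* if $2\bar B\prec\kappa I$. Any $0\preceq Y\preceq X$ can be written $X^{1/2}TX^{1/2}$ with $0\preceq T\preceq I$. For admissible $B$, the eigenvalues of $BY$ are therefore real and less than $\kappa/2$. We may thus define the symmetric matrix $K(Y):=(I-\frac2\kappa BY)^{-1}B$ and

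$$
\Psi_B(R,Y):=\det\big(I-\tfrac2\kappa BY\big)^{-\kappa/2}\exp\big(K(Y)\bullet RR^T\big).
$$

Note that $\Psi_B(0,X)=\det(I-2\bar B/\kappa)^{-\kappa/2}$.

**Lemma 2.3.** *Let $B$ be admissible. Then $\Psi_B(R,Y)\ge e^{B\bullet(RR^T+Y)}$. If $H$ is $\kappa$-spread and $D=\mathbb EHH^T\preceq Y$, then $\mathbb E\,\Psi_B(R+H,Y-D)\le\Psi_B(R,Y)$.*

*Proof.* The derivative of $K$ in a direction $E$ is $\frac2\kappa KEK$. Hence $K(Y)\succeq K(0)=B$. Together with $-\log(1-x)\ge x$, this proves the first claim.

For the second, let $(H_u)_{0\le u\le1}$ be a Brownian motion with $H_0=0$ and $H_1$ distributed as $H$. Put $R_u=R+H_u$, $Y_u=Y-uD$ and $K_u=K(Y_u)$. The logarithm of the determinant factor has $u$-derivative $-K_u\bullet D$, which cancels the Itô correction of $K_u\bullet R_uR_u^T$. The drift of $\Psi_B(R_u,Y_u)$ is therefore $\Psi_B(R_u,Y_u)$ times

$$
2\langle V,\mathcal CV\rangle-\tfrac2\kappa\langle V,DV\rangle,\qquad V:=K_uR_u.
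$$

This is nonpositive by (1). A positive local supermartingale is a supermartingale, and the claim follows. □

## 3. Analysis of Rank-Reduction Sequences

We now iterate the step of Section 2. It costs little to allow, from the outset, $N\ge0$ inequalities $B_j\bullet\tilde X\le c_j$ that $X$ satisfies. Define

$$
\nu:=\sum_{j=1}^N\inf\Big\{e^{-\lambda c_j}\det\big(I-2\lambda\bar B_j/\kappa\big)^{-\kappa/2}:\ \lambda\ge0,\ 2\lambda\bar B_j\prec\kappa I\Big\}.\tag{2}
$$

For integer $\kappa$, this is the Chernoff bound on the expected number of inequalities that $W_\kappa$ violates. Put $h(\ell):=\lceil(m+\ell)/(k-\kappa)\rceil\ge1$. Let $\lambda_h(Y)$ denote the $h$-th largest eigenvalue of $Y$, with $\lambda_h(Y):=0$ for $h>n$.

Fix $\delta>0$, start from $(R_0,Y_0)=(0,X)$, and write $X_t:=R_tR_t^T+Y_t$. At time $t$, proceed as follows.

1. Let $J_t$ be the set of $j$ such that $B_j\bullet X_{t'}\ge c_j$ for some $t'\le t$, and put $h=h(|J_t|)$. If $\lambda_h(Y_t)<\delta$, stop.
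2. Let $\mathcal U$ be the span of $h$ leading eigenvectors of $Y_t$. Let $\mathcal T$ consist of the matrices $H$ with columns in $\mathcal U$ such that $\langle A_iR_t,H\rangle=0$ for all $i$ and $\langle B_jR_t,H\rangle=0$ for all $j\in J_t$.
3. Draw a $\kappa$-spread Gaussian $H_t\in\mathcal T$ whose matrix $D_t=\mathbb EH_tH_t^T$ has trace $\delta$. Set $R_{t+1}=R_t+H_t$ and $Y_{t+1}=Y_t-D_t$.

Step 3 is possible by Lemma 2.1, since $\dim\mathcal T\ge hk-m-|J_t|\ge\kappa h$. If $\Pi_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$, then $D_t\preceq\delta\Pi_{\mathcal U}\preceq Y_t$, so the iterates remain partial factorizations. All choices can be made by semialgebraic, hence measurable, rules.

The procedure stops at a time $t^*\le\operatorname{tr}X/\delta$. We set $H_t=0$ and $D_t=0$ afterwards.

**Proposition 3.1.** *Let $\hat X:=X_{t^*}$. Then:*

*(a) $\hat X-X\le_{\rm cx}\theta(W_k-X)$, and $\mathbb E\,e^{B\bullet\hat X}\le\Psi_B(0,X)$ for all admissible $B$;*

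*(b) $\mathbb E|J_{t^*}|\le\nu$ and $\mathbb E\|R_{t^*}\|_F^2\le\operatorname{tr}X$;*

*(c) $\mathbb E(A_i\bullet\hat X-b_i)^2\le3\delta\|A_i\|_F^2\operatorname{tr}X$ for each $i$;*

*(d) $\max\{B_j\bullet\hat X-c_j,0\}\to0$ in probability as $\delta\to0$, for each $j$.*

*Proof.* Part (a) follows by iterating Lemmas 2.2 and 2.3.

If $\lambda B_j$ is admissible and $\lambda\ge0$, then $\Psi_{\lambda B_j}(R_t,Y_t)$ is a nonnegative supermartingale dominating $e^{\lambda B_j\bullet X_t}$. The maximal inequality gives

$$
\mathbb P(j\in J_{t^*})\le e^{-\lambda c_j}\Psi_{\lambda B_j}(0,X),
$$

which proves the first bound in (b). The second holds because $R_t$ is a martingale and $\sum_t\operatorname{tr}D_t\le\operatorname{tr}X$.

Next, write

$$
X_{t+1}-X_t=(R_tH_t^T+H_tR_t^T)+(H_tH_t^T-D_t),\tag{3}
$$

and let $E_t:=\sum_{t'<t}(H_{t'}H_{t'}^T-D_{t'})$, which is a martingale. Given the past, the Gaussian matrix $H_t$ satisfies $\mathbb E\|H_t\|_F^4\le3\delta^2$. Hence

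$$
\mathbb E\|E_{t^*}\|_F^2\le3\delta\operatorname{tr}X,\qquad \mathbb E\max_t\|H_t\|_F^4\le3\delta\operatorname{tr}X.
$$

The first term of (3) is orthogonal to every $A_i$. Thus $A_i\bullet\hat X-b_i=A_i\bullet E_{t^*}$, proving (c).

By Doob's inequality, $\max_t\|E_t\|_F\to0$ in probability, and $\mathbb E\max_t\|R_t\|_F^2\le4\operatorname{tr}X$. By (3), $\eta:=\max_t\|X_{t+1}-X_t\|_F$ also tends to zero in probability.

If $j\notin J_{t^*}$, then $B_j\bullet\hat X<c_j$. Otherwise, at the first time that $j\in J_t$ we have $B_j\bullet X_t\le c_j+\eta\|B_j\|_F$. From then on the first term of (3) is orthogonal to $B_j$. Therefore

$$
B_j\bullet\hat X\le c_j+\|B_j\|_F\big(\eta+2\max_t\|E_t\|_F\big),
$$

which proves (d). □

Letting $\delta$ vanish gives the main result.

**Theorem 3.2.** *Let $X$ be feasible for SDP with $B_j\bullet X\le c_j$ for $j=1,\dots,N$. Let $k\ge1$ be an integer, let $0<\kappa<k$, and define $\nu$ by (2). There are a random partial factorization $(R,Y)$ and a random integer $0\le\ell\le N$ with $\mathbb E\ell\le\nu$ such that $\tilde X:=RR^T+Y$ has the following properties:*

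*(i) almost surely, $\tilde X$ is feasible for SDP, satisfies all $N$ inequalities, and $\operatorname{rank}Y<(m+\ell)/(k-\kappa)$;*

*(ii) $\tilde X-X\le_{\rm cx}\frac k\kappa(W_k-X)$;*

*(iii) $\mathbb E\,e^{B\bullet\tilde X}\le\det(I-2\bar B/\kappa)^{-\kappa/2}$ whenever $2\bar B\prec\kappa I$.*

*Proof.* By Proposition 3.1(b), the laws of $(R_{t^*},Y_{t^*},|J_{t^*}|)$ are tight. Let $(R,Y,\ell)$ be a limit in distribution along some sequence $\delta\to0$. Then $\mathbb E\ell\le\nu$, and parts (c) and (d) give the equations and inequalities in (i). The stopping rule gives $\lambda_{h(\ell)}(Y)=0$. Hence $\operatorname{rank}Y\le h(\ell)-1<(m+\ell)/(k-\kappa)$.

Upper bounds on expectations of nonnegative continuous functions pass to the limit. This proves (iii), and it proves (ii) for nonnegative convex functions. Part (a) with the squared Frobenius norm shows that the matrices $\hat X$ are uniformly integrable, so $\mathbb E\tilde X=X$. Every convex function is an affine function plus a nonnegative convex one, and (ii) follows. □

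Since $\tilde X\succeq0$ has mean $X$, its range lies in that of $X$ almost surely. Two choices of parameters deserve a separate statement.

**Theorem 3.3.** *Let $X$ be feasible for SDP.*

*(i) For every integer $\kappa\ge1$, there is a random feasible $\tilde X$ with mean $X$ and rank less than $\kappa+2\sqrt m$ such that $\mathbb E\,e^{B\bullet\tilde X}\le\mathbb E\,e^{B\bullet W_\kappa}$ for all $B\in\mathcal S^n$.*

*(ii) For every integer $k\ge\sqrt{2m}$, there is a random feasible $\tilde X$ of rank less than $2k$ such that $\tilde X-X\le_{\rm cx}2(W_k-X)$.*

*Proof.* Apply Theorem 3.2 with $N=0$. For (i), let $q=\lceil2\sqrt m\rceil$, $s=\lfloor q/2\rfloor$ and $k=\kappa+s$. Then $s(q-s)=\lfloor q^2/4\rfloor\ge m$, so $\operatorname{rank}Y<m/s\le q-s$. Thus $\operatorname{rank}\tilde X\le\kappa+q-1<\kappa+2\sqrt m$. For admissible $B$ use Theorem 1.2. For other $B$ the right side is infinite.

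For (ii), take $\kappa=k/2$, so that $\operatorname{rank}Y<2m/k\le k$. □

Neither term of the bound $\kappa+2\sqrt m$ can be dropped.

**Proposition 3.4.** *Given positive integers $m$ and $\kappa$, there is an instance on which any rank bound in Theorem 3.3(i) is at least $\max\{r_m,\kappa\}$.*

*Proof.* Let $X=I$ with $n$ large, and let the equations fix the leading $r_m\times r_m$ block. This forces rank at least $r_m$.

Suppose that $\operatorname{rank}\tilde X\le r$ almost surely. Comparing second-order terms at $B=0$ gives $\operatorname{Var}(B\bullet\tilde X)\le2\|B\|_F^2/\kappa$. Summing over an orthonormal basis of $\mathcal S^n$, we obtain

$$
\frac{n^2}r\le\frac{\mathbb E(\operatorname{tr}\tilde X)^2}r\le\mathbb E\|\tilde X\|_F^2\le n+\frac{n(n+1)}\kappa.
$$

Thus $r\ge\kappa n/(n+\kappa+1)$, which exceeds $\kappa-1$ for large $n$. □

## 4. Approaching the Barvinok–Pataki Rank

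The ranks in Section 3 are at least about $2\sqrt m$, while $r_m$ is about $\sqrt{2m}$. In this section we close the gap, in a weaker form, by reducing the remainder $Y$ within its own face. Let $\Gamma$ be a standard Gaussian element of $\mathcal S^h$ for the Frobenius inner product.

**Lemma 4.1.** *Let $h\ge s\ge1$ be integers, let $\tilde A_1,\dots,\tilde A_m\in\mathcal S^h$, and let $g:\mathcal S^h\to\mathbb R$ be convex. Put $\tau:=h^2/(s^2\sqrt m)$. There is $T\succeq0$ with $\tilde A_i\bullet T=\operatorname{tr}\tilde A_i$ for all $i$, $\operatorname{rank}T\le r_m+2s$, and $g(T)\le\mathbb E\,g(I+\sqrt\tau\,\Gamma)$.*

*Proof.* Consider the compact convex set

$$
\mathcal K:=\{T:\ 0\preceq T\preceq(h/s)I,\ \operatorname{tr}T=h,\ \tilde A_i\bullet T=\operatorname{tr}\tilde A_i\ \ \forall i\}.
$$

It contains $I$, and $\|T\|_F^2\le h^2/s$ on it. Replacing $g$ by the supremum of its supporting affine functions at points of $\mathcal K$, we may assume that $g$ is Lipschitz.

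For $t>0$, the function $p(T,t):=\mathbb Eg(T+\sqrt t\,\Gamma)$ is smooth, convex in $T$, and at least $g(T)$. It satisfies $\partial_tp=\frac12\operatorname{tr}\nabla^2p$. Put $d:=s\sqrt m$ and

$$
t(T):=\tau+(h-\|T\|_F^2)/d.
$$

Then $t>0$ on $\mathcal K$ and $t(I)=\tau$. For $\mu>0$, let $T$ minimize $p(T,t(T))-\mu\|T\|_F^2$ over $\mathcal K$.

Suppose that $T$ has $q\ge r_m+s+1$ eigenvalues in $(0,h/s)$. Consider the symmetric matrices $\Delta$ that are supported on the corresponding eigenspace and orthogonal to $I$, $T$ and all $\tilde A_i$. Since $(r_m+1)(r_m+2)/2\ge m+1$, they form a space of dimension

$$
d'\ge\tfrac12q(q+1)-m-2\ge s(r_m+2)-1\ge s(r_m+1)\ge d.
$$

For such a $\Delta$ of unit norm, $T+\epsilon\Delta\in\mathcal K$ for small $|\epsilon|$, and $t(T+\epsilon\Delta)=t(T)-\epsilon^2/d$. Minimality gives

$$
\nabla^2p[\Delta,\Delta]-\tfrac1d\operatorname{tr}\nabla^2p-2\mu\ge0.
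$$

Sum this over an orthonormal basis of that space and use $\nabla^2p\succeq0$. We get $(1-d'/d)\operatorname{tr}\nabla^2p\ge2\mu d'>0$, which is impossible.

Hence $q\le r_m+s$. At most $s$ eigenvalues equal $h/s$, so $\operatorname{rank}T\le r_m+2s$. Comparison with $I$ gives $g(T)\le p(I,\tau)+\mu h^2/s$. An accumulation point as $\mu\to0$ has all the required properties. □

A Gaussian matrix is unbounded below, so we compare it with a symmetrized sketch. Let $Z_s:=W_s-W_s'$, where $W_s'$ is an independent copy of $W_s$.

**Lemma 4.2.** *If $V\in\mathbb R^{n\times h}$ and $VV^T\preceq X$, then $2(h+s+1)^{-1/2}\,V\Gamma V^T\le_{\rm cx}Z_s$.*

*Proof.* Rotating the two Gaussian factors by $45^\circ$ shows that $Z_s$ has the law of $X^{1/2}(PQ^T+QP^T)X^{1/2}/s$, with $P,Q$ independent standard Gaussian $n\times s$ matrices. In law, $X^{1/2}P=VP_1+(X-VV^T)^{1/2}P_2$ with $P_1,P_2$ independent and standard Gaussian, and likewise for $Q$. Conditioning on $P_1,Q_1\in\mathbb R^{h\times s}$ gives

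$$
V(P_1Q_1^T+Q_1P_1^T)V^T/s\le_{\rm cx}Z_s.
$$

Now $P_1Q_1^T$ has the law of $(P_1P_1^T)^{1/2}G_1$, where $G_1$ is an independent standard Gaussian $h\times h$ matrix. By symmetry, $\mathbb E(P_1P_1^T)^{1/2}=cI$ for some $c>0$. Since $G_1+G_1^T$ has the law of $2\Gamma$, conditioning on $G_1$ gives $(2c/s)V\Gamma V^T\le_{\rm cx}Z_s$.

Finally, $\mathbb E\operatorname{tr}P_1P_1^T=hs$ and $\mathbb E\operatorname{tr}(P_1P_1^T)^2=hs(h+s+1)$. Hölder's inequality yields

$$
hs\le(hc)^{2/3}\big(hs(h+s+1)\big)^{1/3},
$$

that is, $c\ge s/\sqrt{h+s+1}$. Shrinking a centered random matrix decreases it in the convex order, so the lemma follows. □

**Theorem 4.3.** *Let $X$ be feasible for SDP, let $s$ be an integer with $1\le s\le\sqrt m$, and let $f:\mathcal S^n\to\mathbb R$ be convex. There is a feasible $\tilde X$ with*

$$
\operatorname{rank}\tilde X\le r_m+3s,\qquad f(\tilde X)\le\mathbb E\,f\big(X+4(\sqrt m/s)^{5/2}Z_s\big).
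$$

*Proof.* Apply Theorem 3.2 with $N=0$, $k=s$ and $\kappa=s/2$, and call the result $X'=RR^T+Y$. Then

$$
X'-X\le_{\rm cx}2(W_s-X)\le_{\rm cx}2Z_s.
$$

Put $h:=\lfloor2m/s\rfloor\ge2s$. Since $\operatorname{rank}Y\le h$, we can write $Y=VV^T$ with $V\in\mathbb R^{n\times h}$.

Let $\tau$ be as in Lemma 4.1 and let $\beta:=2(\sqrt m/s)^{5/2}\ge2$. We have $\tau\le4m^{3/2}/s^4$ and $h+s+1\le4m/s$, so $\frac12\sqrt{\tau(h+s+1)}\le\beta$. By Lemma 4.2, $\sqrt\tau\,V\Gamma V^T\le_{\rm cx}\beta Z_s$ for each value of $V$.

If $E\le_{\rm cx}aZ_s$ and $F\le_{\rm cx}a'Z_s$ with $a,a'>0$, then convexity gives $E+F\le_{\rm cx}(a+a')Z_s$, whatever the joint law of $E$ and $F$. With $\Gamma$ independent of $(R,V)$, it follows that

$$
\mathbb E\,f(X'+\sqrt\tau\,V\Gamma V^T)\le\mathbb E\,f(X+2\beta Z_s).
$$

Fix a value of $(R,V)$ for which $X'$ is feasible and the expectation over $\Gamma$ alone obeys this bound. Apply Lemma 4.1 to $\tilde A_i=V^TA_iV$ and $g(T)=f(RR^T+VTV^T)$. The matrix $\tilde X=RR^T+VTV^T$ has the required properties. □

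With $s$ near $\epsilon\sqrt m$, the rank is $(\sqrt2+O(\epsilon))\sqrt m$ and the inflation factor depends only on $\epsilon$. With $s=1$, the rank is at most $r_m+3$ and the factor is still independent of $n$ and of the data.

## 5. Consequences for Low-Rank Semidefinite Programming

We give three applications, none of which requires a constraint qualification.

### 5.1. Inequality constraints

Theorem 1.1 handles $N$ inequalities by replacing $m$ with $m+N$. The next result replaces $N$ with $\nu$. An inequality that is tight at $X$ contributes one to $\nu$, while the contribution of a slack one decays exponentially in $\kappa$.

**Theorem 5.1.** *Let $X$ be feasible for SDP with $B_j\bullet X\le c_j$ for $j=1,\dots,N$. For an integer $\kappa\ge1$, define $\nu$ by (2). There is a feasible $\tilde X$ that satisfies all $N$ inequalities, has range contained in that of $X$, and has*

$$
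\operatorname{rank}\tilde X<\kappa+2\sqrt{m+\nu}.
$$

*Proof.* Choose $k$ as in the proof of Theorem 3.3(i), with $m+\lfloor\nu\rfloor$ in place of $m$. Note that $\nu$ does not depend on $k$. In Theorem 3.2 the event $\ell\le\lfloor\nu\rfloor$ has positive probability, and on it the same rank calculation applies. □

**Corollary 5.2.** *Let $X$ be feasible for SDP, let $B_1,\dots,B_N\in\mathcal S^n$, and let $0<\epsilon\le1$. There is a feasible $\tilde X$ with $B_j\bullet\tilde X\le B_j\bullet X+\epsilon\|\bar B_j\|_F$ for all $j$ and*

$$
\operatorname{rank}\tilde X\le2\sqrt m+13\,\epsilon^{-2}\log(2+\epsilon^4N).
$$

*Proof.* Indices with $\bar B_j=0$ are covered by the range condition. For the others, take $c_j=B_j\bullet X+\epsilon\|\bar B_j\|_F$ and $\lambda=\kappa\epsilon/(4\|\bar B_j\|_F)$ in (2). Since $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$, each term of (2) is at most

$$
\exp\big(2\lambda^2\|\bar B_j\|_F^2/\kappa-\lambda\epsilon\|\bar B_j\|_F\big)=e^{-\kappa\epsilon^2/8}.
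$$

With $\kappa=\lceil8\epsilon^{-2}\log(2+\epsilon^4N)\rceil$ we get $\nu\le\epsilon^{-4}$. Theorem 5.1 then gives the bound. □

For pairwise distances with no exact constraints, the second term has the order conjectured by Larsen and Nelson [13]. We understand that Jain [9] has proved that case, and we make no claim to it. The point here is that exactness adds only $2\sqrt m$.

As an example, the relaxation $\mathrm{QAP}_{R_3}$ of [6, Table 3] for $p$ facilities has matrices of order about $p^2$, about $p^3$ equations, and up to about $p^4/2$ inequalities. Take an optimal $X$ and $\epsilon=p^{-3/4}\sqrt{\log p}$. Corollary 5.2 gives a matrix of rank $O(p^{3/2})$ that has the same objective value, satisfies the equations exactly, and violates inequality $j$ by at most $\epsilon\|\bar B_j\|_F$. This is the order of rank that Theorem 1.1 assigns to the equations alone.

### 5.2. Convex objectives and embeddings

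Theorem 3.3(ii) transfers convex estimates for Gaussian sketches to exactly feasible matrices.

**Corollary 5.3.** *Let $f:\mathcal S^n\to\mathbb R$ be convex with $L$-Lipschitz gradient in the Frobenius norm, and let $X$ be feasible for SDP. For every integer $k\ge\sqrt{2m}$, there is a feasible $\tilde X$ of rank less than $2k$ with*

$$
f(\tilde X)\le f(X)+4L(\operatorname{tr}X)^2/k.
$$

*Proof.* We have $\mathbb E\|W_k-X\|_F^2=((\operatorname{tr}X)^2+\|X\|_F^2)/k\le2(\operatorname{tr}X)^2/k$. Hence $\mathbb Ef(X+2(W_k-X))\le f(X)+4L(\operatorname{tr}X)^2/k$, and Theorem 3.3(ii) applies. □

At the same rank, the standard bound from averaging extreme points is larger by a factor of order $\sqrt m$. The rate $1/k$ is optimal, as one sees by minimizing $\|X\|_F^2$ subject to $\operatorname{tr}X=1$ for large $n$.

The principle also covers suprema over infinite families. Let $X=I$, let $S$ be a nonempty set of unit vectors, and put $w:=\mathbb E\sup_{x\in S}|g^Tx|$ for a standard Gaussian vector $g$. It is known [12, 19] that

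$$
\mathbb E\sup_{x\in S}|x^T(W_k-I)x|=O\big(w/\sqrt k+w^2/k\big).
$$

The supremum is convex in the matrix. Thus, for any $m$ vectors and $0<\epsilon\le1$, some linear map into dimension $O(\sqrt m+w^2/\epsilon^2)$ preserves their norms exactly and preserves all squared norms on $S$ within $1\pm\epsilon$.

### 5.3. The size of the set of low-rank solutions

Theorem 1.1 produces one low-rank solution. We finally show that, somewhat above that rank, the solutions point in almost as many directions as arbitrary matrices do. If SDP has a positive definite feasible point, a congruence makes it the identity.

**Corollary 5.4.** *Suppose that $I$ is feasible for SDP. Let $\kappa\ge1$ be an integer with $r:=\kappa+\lceil2\sqrt m\rceil-1<n$, and let $0<\epsilon<1$. Let $\mathcal E$ be a finite family of $r$-dimensional subspaces such that every feasible $\tilde X$ of rank at most $r$ satisfies $\Pi_{E^\perp}\bullet\tilde X\le\epsilon^2(n-r)$ for some $E\in\mathcal E$. Then*

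$$
|\mathcal E|\ge\big(\epsilon^2e^{1-\epsilon^2}\big)^{-\kappa(n-r)/2}.
$$

*Proof.* Take $\tilde X$ from Theorem 3.3(i) and $B=-\lambda\Pi_{E^\perp}$, where $1+2\lambda/\kappa=\epsilon^{-2}$. Markov's inequality gives

$$
\mathbb P\big(\Pi_{E^\perp}\bullet\tilde X\le\epsilon^2(n-r)\big)\le e^{\lambda\epsilon^2(n-r)}\epsilon^{\kappa(n-r)}=\big(\epsilon^2e^{1-\epsilon^2}\big)^{\kappa(n-r)/2}.
$$

Over $E\in\mathcal E$, these probabilities sum to at least one. □

The bound grows like $\epsilon^{-\kappa(n-r)}$, with $\kappa>r-2\sqrt m$, uniformly over the data. The whole manifold of $r$-dimensional subspaces has dimension $r(n-r)$.

We close with the limits of these results. They start from a given feasible $X$ and show which ranks suffice. They do not assert that local minimization of the factorized problem finds the matrices constructed. The procedure of Section 3 takes at most $\operatorname{tr}X/\delta$ steps, but exact feasibility and exact rank are reached only in the limit. We do not know whether $2\sqrt m$ can be replaced by $\sqrt{2m}$ in Theorem 3.3(i), and we do not claim that the exponent $5/2$ in Theorem 4.3 is optimal.
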